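\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CT}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{assumption}{Assumptions}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Corrected Optimality Conditions for a Nonlocal Model of Solid Tumor Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bouhamidi, El Harraki and Melouani stated necessary optimality conditions for chemotherapy in a model that couples a nonlocal balance law with a reaction-diffusion equation. We give a short proof of these conditions, including the well-posedness of the model, for $C^1$ reaction terms and a bounded $W^{1,1}$ initial density. The difference quotients of the tumor density solve an exact linear equation, so no remainder has to be estimated, and the adjoint density comes from the duality of $L^1$ and $L^\infty$. No result on nonlocal equations is quoted. The original statement needs two repairs: we correct its adjoint system, and we add an integrability bound on the derivative of the death rate with respect to the drug. Two examples show that neither repair can be omitted. The original vanishing conditions on the kernel and the velocity are not needed.
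\end{abstract}
\end{frontmatter}

\section*{Introduction}

Tumor cells react to other cells at a distance, and their velocity is therefore often modeled by an integral of the cell density, as in the adhesion model of Armstrong et al.~\cite{APS}. The choice of a dosing schedule is a classical subject of control theory, surveyed by Swan~\cite{Swan}. Bouhamidi et al.~\cite{BEM} brought the two together. Their main result \cite[Theorem~4.2]{BEM} is a variational inequality for optimal doses, written in terms of an adjoint state.

The closest earlier analysis is that of Colombo et al.~\cite{CHM}, who treated nonlocal continuity equations without a source and proved strong $L^1$ differentiability with respect to initial data in $W^{1,\infty}\cap W^{2,1}$. Gr\"oschel et al.~\cite{GKLW} obtained adjoint-based conditions for a transport equation with nonlocal velocity. Keimer and Pflug~\cite{KP} and Keimer et al.~\cite{KPS} developed the theory of nonlocal balance laws by characteristics. More recently, Pogodaev and Staritsyn~\cite{PS} proved a maximum principle for balance laws on measures, with sources that depend nonlocally, rather than pointwise, on the density.

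The argument in \cite{BEM} quotes the existence and regularity theorems of \cite{KPS}. It then solves the linearized system by a short-time fixed point for the nonlocal term, expands the equations with four Taylor remainders, one of them under a divergence, and repeats the fixed point for the adjoint system. In this paper, we replace these steps by two observations. First, if $p,\tilde p$ are densities with velocities $b,\tilde b$, then
\[
\tilde b\,\tilde p-b\,p=\tilde b\,(\tilde p-p)+(\tilde b-b)\,p .
\]
The first term transports $\tilde p-p$ without changing its $L^1$ norm. If $p\in W^{1,1}$, the divergence of the second is a bounded linear operator on $L^1$ applied to $\tilde p-p$. One contraction lemma therefore gives existence, uniqueness and differentiability on the whole time interval. Second, the linearized cost is a bounded functional of a source in $L^1$, and the function that represents it is the adjoint density.

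The tools are classical. Freezing the velocity and following characteristics is the method of \cite{CHM,KP,KPS}, and the weighted norm is due to Bielecki~\cite{Bie}. Writing a linear equation with averaged coefficients for a difference quotient is Hadamard's device from ordinary differential equations \cite[Chapter~V]{Har}. Our passage to the limit follows the principle that stability and consistency imply convergence \cite{LR}, and the adjoint is obtained by transposition \cite{LM}. Our contribution is to combine them into a short and complete proof.

The theorem of \cite{BEM} is false as printed, so our statement differs from it in two respects. We correct the adjoint system, and we require the derivative $\partial_1C$ of the death rate to satisfy a bound like the one that \cite{BEM} imposes on the reaction term. The variational inequality itself is unchanged, and the dimension, the time horizon and the sensing domain are arbitrary. The existence of an optimal control is a separate question, which we do not treat.

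Section~\ref{sec1} recalls the model, and Section~\ref{sec2} fixes the assumptions and the standard facts that we use. Well-posedness is proved in Section~\ref{sec3} and the optimality conditions in Section~\ref{sec4}. Section~\ref{sec5} contains the two examples that explain the repairs.

\section{The Nonlocal Mathematical Model}\label{sec1}

\subsection{Model Formulation}
Let $N\ge1$, let $T,M_{tol}>0$, and put $Q=(0,T)\times\R^N$. The dose $I$ belongs to
\[
U_{ad}=\{I\in L^\infty(0,T):\ 0\le I\le M_{tol}\ \text{a.e.}\}.
\]
The tumor density $p$ and the drug concentration $d$ satisfy, in the sense of distributions on $Q$,
\begin{equation}\label{system}
\begin{cases}
\partial_tp+\dv\bigl(\V[w_p]\,p\bigr)=S(d,p):=F(p)-C(d,p),\qquad & p(0)=p_0,\\[2pt]
\partial_td-\dv(D\nabla d)=\Gamma(I,d), & d(0)=d_0.
\end{cases}
\end{equation}
Here $F$ models proliferation, $C$ cell death caused by the drug, and $\Gamma$ drug exchange. The velocity $\V[w_p]=\V\circ w_p$ is defined through a measurable set $\Omega\subseteq\R^N$ and the linear map
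\[
w_u(t,x)=\int_\Omega K(x,y)\,u(t,y)\,dy .
\]

\subsection{Optimal Control Framework}
Given $\alpha,\beta,\gamma>0$, a control is optimal if it minimizes over $U_{ad}$ the cost
\[
J(I)=\ell(p)+\beta\int_0^TI(t)^2\,dt,\qquad\text{where}\quad
\ell(u)=\alpha\int_Qu+\gamma\int_{\R^N}u(T,x)\,dx .
\]

\section{Notations and Assumptions}\label{sec2}

Function spaces are over $\R^N$ unless a domain is shown, $\|\cdot\|_s$ is the norm of $L^s$, and $\CT(Y)=C([0,T];Y)$. The space $C_b^m$ consists of the functions whose derivatives of orders $0$ to $m$ are continuous and bounded. We write $\partial_1,\partial_2$ for derivatives in the first and second arguments. The letter $c$ denotes constants that do not depend on the control.

\begin{assumption}
With the numbering of \cite{BEM}, we assume the following in Sections~\ref{sec3} and~\ref{sec4}.
\begin{itemize}
\item[\textbf{(A1)}] $D\in C_b^1$ and $\inf D>0$.
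\item[\textbf{(A2)}] $d_0\in H^2\cap L^\infty$.
\item[\textbf{(A4)}] There is $g\in L^2\cap L^\infty$ with $|\Gamma(I(t),d(t,x))|\le g(x)\bigl(1+|I(t)|+|d(t,x)|\bigr)$.
\item[\textbf{(A5)}] $p_0\in W^{1,1}\cap L^\infty$.
\item[\textbf{(A7$'$)}] There are $h\in L^1\cap L^\infty$ and $L\ge0$ such that, for all $z\in\R$,
\[
|S(d(t,x),z)|+|\partial_1C(d(t,x),z)|\le h(x)+L|z| .
\]
\item[\textbf{(A8)}] $K\in C_b^2(\R^N\times\R^N)$.
\item[\textbf{(A9)}] $\V\in C_b^2(\R;\R^N)$.
\item[\textbf{(A10)}] $F\in C_b^1(\R)$ and $C,\Gamma\in C_b^1(\R^2)$.
\end{itemize}
In \textbf{(A4)} and \textbf{(A7$'$)}, $I$ ranges over $U_{ad}$ and $d$ is the corresponding bounded solution of \eqref{mild} below, whose construction uses neither assumption.
\end{assumption}

\begin{rem}
Assumption (A7) of \cite{BEM} is the bound $|S(d,z)|\le h(x)(1+|z|)$, which is applied there to arbitrary densities. It implies our bound on $S$, so the only addition is the bound on $\partial_1C$. For example, (A7$'$) holds with $h=0$ if $C(d,p)=C_1(d)C_2(p)$ with $C_1,C_2\in C_b^1(\R)$ and $F(0)=C_2(0)=0$. The Lipschitz conditions (A3) and (A6) of \cite{BEM} follow from (A10). We do not need its conditions $K\in L^1$, (A11) ($K$ vanishes on $\partial\Omega\times\Omega$) and (A12) ($\V(0)=\V'(0)=0$).
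\end{rem}

We use the following standard facts on the semigroup $P_t$ generated by $\dv(D\nabla\,\cdot\,)$; see \cite{Dav,LM}. It has a symmetric nonnegative kernel of mass one. It is contractive on every $L^s$, and strongly continuous for $s<\infty$. Put
\[
\PP f(t)=\int_0^tP_{t-s}f(s)\,ds,\qquad \PP^*f(t)=\int_t^TP_{s-t}f(s)\,ds .
\]
For $u_0\in H^1$ and $f\in L^2(Q)$, the function $P_tu_0+\PP f$ is the unique solution in $\CT(H^1)$ of $\partial_tu-\dv(D\nabla u)=f$, $u(0)=u_0$, and its norm is at most $c(\|u_0\|_{H^1}+\|f\|_{L^2(Q)})$. Likewise $\PP^*$ solves the backward equation with zero final value. By Fubini's theorem,
\begin{equation}\label{heatdual}
\int_Q\sigma\,\PP f=\int_Qf\,\PP^*\sigma\qquad\text{for }\sigma\in L^1(Q),\ f\in L^\infty(Q).
\end{equation}
We also record the immediate bounds
\begin{equation}\label{basic}
\|w_u\|_{C_b^2}\le c\|u\|_1,\qquad \|\dv(bu)\|_1\le c\|b\|_{C_b^1}\|u\|_{W^{1,1}} .
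\end{equation}

\begin{lemma}[Contraction]\label{lem:fix}
Let $E$ be a nonempty closed subset of $\CT(Y)$ for a Banach space $Y$, or let $E=L^\infty(Q)$ and $Y=L^\infty$. Suppose that $\Phi:E\to E$ satisfies
\[
\|(\Phi u-\Phi\tilde u)(t)\|_Y\le\kappa\int_0^t\|(u-\tilde u)(s)\|_Y\,ds .
\]
Then $\Phi$ has a unique fixed point $u^*$, its iterates converge to $u^*$, and
\begin{equation}\label{defect}
\sup_t\|u-u^*\|_Y\le2e^{2\kappa T}\sup_t\|u-\Phi u\|_Y\qquad\text{for all }u\in E .
\end{equation}
\end{lemma}

\begin{proof}
The map $\Phi$ has Lipschitz constant $1/2$ for the norm $\sup_te^{-2\kappa t}\|u(t)\|_Y$.
\end{proof}

\section{Existence and Uniqueness}\label{sec3}

We solve the drug equation first, then the tumor equation with a prescribed velocity, and finally the nonlocal equation.

\subsection{The Drug Equation}

\begin{lemma}[Drug Concentration]\label{lem:drug}
For each $I\in L^\infty(0,T)$, the equation
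\begin{equation}\label{mild}
d=P_td_0+\PP\,\Gamma(I,d)
\end{equation}
has a unique solution in $L^\infty(Q)$. The map $I\mapsto d$ is $C^1$ from $L^\infty(0,T)$ to $L^\infty(Q)$, and its derivative $\eta$ in a direction $k$ satisfies
\begin{equation}\label{eta}
\eta=\PP\bigl(\partial_1\Gamma(I,d)\,k+\partial_2\Gamma(I,d)\,\eta\bigr).
\end{equation}
For $I\in U_{ad}$, $d$ is the unique solution of the drug equation in $\CT(H^1)$, and $\|d(t)\|_{H^1}+\|d(t)\|_\infty\le c$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:fix} solves \eqref{mild}, and $|d|\le\|d_0\|_\infty+T\sup|\Gamma|$. The right side of \eqref{mild} is a $C^1$ function of $(I,d)$ in the uniform norms, because $\nabla\Gamma$ is uniformly continuous on bounded sets. Its derivative in $d$ has norm at most $1/2$ in the weighted norm, so the implicit function theorem applies and gives \eqref{eta}. For $I\in U_{ad}$, (A4) bounds $\Gamma(I,d)$ in $L^2(Q)$, and hence $d$ in $\CT(H^1)$. The difference $z$ of two solutions in $\CT(H^1)$ satisfies $\|z(t)\|_2\le c\int_0^t\|z\|_2\,ds$, so it vanishes.
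\end{proof}

\subsection{Transport with a Prescribed Velocity}

For a vector field $b\in\CT(C_b^2)$, let $\TT_bu=\partial_tu+\dv(bu)$, and let $X$ be the flow defined by $\partial_tX=b(t,X)$, $X(0,a)=a$. We write
\[
u^\sharp(t,a)=u(t,X(t,a)),\qquad j=\det\nabla X=\exp\int_0^t(\dv b)^\sharp\,ds .
\]
The functions $\nabla X$, $(\nabla X)^{-1}$, $j$, $1/j$ and $\nabla j$ are bounded in terms of $T$ and $\|b\|_{\CT(C_b^2)}$.

\begin{lemma}[Linear Transport]\label{lem:lin}
For $u_0\in L^1$ and $f\in L^1(Q)$, the problem $\TT_bu=f$, $u(0)=u_0$ has a unique solution in $\CT(L^1)$. It satisfies
\begin{equation}\label{char}
(ju^\sharp)(t)=u_0+\int_0^tjf^\sharp\,ds,\qquad \|u(t)\|_1\le\|u_0\|_1+\int_0^t\|f(s)\|_1\,ds .
\end{equation}
Denote the solution with $u_0=0$ by $R_bf$. Then $R_b$ maps $C_c^1([0,T]\times\R^N)$ into itself. If $b_\eps\in\CT(C_b^2)$, $b_\eps\to b$ in $\CT(C_b^1)$ and $f_\eps\to f$ in $L^1(Q)$, then $R_{b_\eps}f_\eps\to R_bf$ in $\CT(L^1)$.
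\end{lemma}

\begin{proof}
In the weak formulation, the change of variables $x=X(t,a)$ turns $\partial_t\varphi+b\cdot\nabla\varphi$ into $\partial_t\varphi^\sharp$ and $dx$ into $j\,da$. The equation thus becomes $\partial_t(ju^\sharp)=jf^\sharp$. The maps $u(t)\mapsto(ju^\sharp)(t)$ are invertible isometries of $L^1$, strongly continuous in $t$. This gives existence, uniqueness and \eqref{char}. Since $X$ and $j$ are $C^1$ and $b$ is bounded, $R_b$ preserves $C_c^1$.

All the operators $R_{b_\eps}:L^1(Q)\to\CT(L^1)$ have norm at most one. It is therefore enough to prove the convergence for $f_\eps=f\in C_c^1$. In that case
\[
R_{b_\eps}f-R_bf=-R_{b_\eps}\dv\bigl((b_\eps-b)R_bf\bigr),
\]
which tends to zero by \eqref{basic}.
\end{proof}

\begin{lemma}[Semilinear Transport]\label{lem:semi}
Let $d$ be the drug concentration of a control in $U_{ad}$. The problem $\TT_bp=S(d,p)$, $p(0)=p_0$ has a unique solution in $\CT(L^1)$, and
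\[
\|p(t)\|_1\le m:=e^{LT}\bigl(\|p_0\|_1+T\|h\|_1\bigr),\qquad \|p(t)\|_\infty+\|p(t)\|_{W^{1,1}}\le c ,
\]
where $c$ depends on $b$ only through a bound for $\|b\|_{\CT(C_b^2)}$.
\end{lemma}

\begin{proof}
Send $u\in\CT(L^1)$ to the solution of $\TT_bp=S(d,u)$, $p(0)=p_0$. By (A7$'$), (A10) and \eqref{char}, Lemma~\ref{lem:fix} applies to this map. Gronwall's inequality gives the bound $m$.

Along the flow, the iterates starting from zero are
\[
\rho_0=0,\qquad \rho_{n+1}(t)=\frac1{j(t)}\Bigl(p_0+\int_0^tj\,S(d^\sharp,\rho_n)\,ds\Bigr).
\]
By (A7$'$), almost everywhere in $a$,
\[
|\rho_{n+1}(t)|\le G_0+c\int_0^t|\rho_n|\,ds,\qquad G_0:=c\Bigl(|p_0|+\int_0^Th^\sharp\,ds\Bigr)\in L^1\cap L^\infty .
\]
Hence $|\rho_n(t)|\le e^{ct}G_0$ by induction. The chain rule, (A7$'$) and the boundedness of $\partial_2S$ now give
\[
|\nabla\rho_{n+1}(t)|\le G_1+c\int_0^t|\nabla\rho_n|\,ds,\qquad
G_1:=c\Bigl(|\nabla p_0|+\int_0^T(h^\sharp+G_0)\bigl(1+|\nabla d|^\sharp\bigr)\,ds\Bigr).
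\]
Since $h$, $G_0$ and $\nabla d(t)$ are bounded in $L^2$, we have $\|G_1\|_1\le c$. By induction, $\rho_n(t)\in W^{1,1}$ and $|\nabla\rho_n(t)|\le e^{ct}G_1$.

Now $\rho_n(t)\to p^\sharp(t)$ in $L^1$. Thus $|p^\sharp(t)|\le cG_0$, and the distribution $\nabla p^\sharp(t)$ is a measure dominated by $cG_1\,da$, hence an integrable function. Returning to the variable $x$ proves the remaining bounds.
\end{proof}

\subsection{Well-posedness of the Coupled System}

\begin{theorem}[Well-posedness]\label{thm:wp}
Let the assumptions of Section~\ref{sec2} hold. For each $I\in U_{ad}$, system \eqref{system} has a unique solution $(p,d)\in\CT(L^1)\times\CT(H^1)$, and
\[
\|p(t)\|_{W^{1,1}}+\|p(t)\|_\infty+\|d(t)\|_{H^1}+\|d(t)\|_\infty\le c\qquad(0\le t\le T).
\]
\end{theorem}

\begin{proof}
Take $d$ from Lemma~\ref{lem:drug}, and let $E$ be the closed ball of radius $m$ in $\CT(L^1)$. For $u\in E$, let $\Phi u\in E$ be the solution given by Lemma~\ref{lem:semi} for $b=\V[w_u]$. These velocities are bounded in $\CT(C_b^2)$, so $\|\Phi u(t)\|_{W^{1,1}}+\|\Phi u(t)\|_\infty\le c$. If $p=\Phi u$ and $\tilde p=\Phi\tilde u$ have velocities $b$ and $\tilde b$, then
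\[
\TT_{\tilde b}(\tilde p-p)=S(d,\tilde p)-S(d,p)-\dv\bigl((\tilde b-b)p\bigr),
\qquad \|(\tilde b-b)(t)\|_{C_b^1}\le c\|(\tilde u-u)(t)\|_1 .
\]
By \eqref{basic}, \eqref{char} and Gronwall's inequality, $\|(\tilde p-p)(t)\|_1\le c\int_0^t\|\tilde u-u\|_1\,ds$. Lemma~\ref{lem:fix} gives a unique fixed point in $E$. Since $m$ does not depend on the velocity, every solution in $\CT(L^1)$ lies in $E$ and equals this fixed point.
\end{proof}

\section{Optimality Conditions}\label{sec4}

Fix $I\in U_{ad}$, with state $(p,d)$ and velocity $b=\V[w_p]$. Define
\[
Mu=\partial_2S(d,p)\,u-\dv\bigl(p\,\V'[w_p]\,w_u\bigr).
\]
Theorem~\ref{thm:wp} and \eqref{basic} give $\|Mu(t)\|_1\le c\|u(t)\|_1$. By Lemma~\ref{lem:fix}, the equation
\begin{equation}\label{Lambda}
u=R_b(Mu+f)
\end{equation}
has a unique solution $u=\Lambda f\in\CT(L^1)$ for each $f\in L^1(Q)$. The linear map $\Lambda$ is bounded, by \eqref{defect} with $u=0$.

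\subsection{Differentiability of the Control-to-State Mapping}

\begin{lemma}[Directional Derivative]\label{lem:diff}
Let $v\in U_{ad}$ and $k=v-I$. For $0\le\eps\le1$, let $(p^\eps,d^\eps)$ be the state of $I+\eps k\in U_{ad}$, and let $\eta$ be as in \eqref{eta}. Then, as $\eps\downarrow0$,
\[
\xi^\eps:=\frac{p^\eps-p}{\eps}\longrightarrow\xi:=\Lambda f_0\quad\text{in }\CT(L^1),
\qquad\text{where } f_0=-\partial_1C(d,p)\,\eta .
\]
\end{lemma}

\begin{proof}
Put $b_\eps=\V[w_{p^\eps}]$ and
\[
\mu_\eps=\int_0^1\partial_2S\bigl(d^\eps,p+s(p^\eps-p)\bigr)\,ds,\qquad
\theta_\eps=\int_0^1\V'\bigl[w_p+s(w_{p^\eps}-w_p)\bigr]\,ds,
\]
\[
M_\eps u=\mu_\eps u-\dv(p\,\theta_\eps w_u),\qquad
f_\eps=\frac{S(d^\eps,p)-S(d,p)}{\eps}=-\frac1\eps\int_0^\eps\partial_1C(d^s,p)\,\partial_sd^s\,ds .
\]
Since $b_\eps-b=\eps\,\theta_\eps w_{\xi^\eps}$, subtracting the equations for $p^\eps$ and $p$ gives the exact identity $\TT_{b_\eps}\xi^\eps=M_\eps\xi^\eps+f_\eps$. In other words, $\xi^\eps$ is a fixed point of
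\[
\Phi_\eps u=R_{b_\eps}(M_\eps u+f_\eps).
\]
We have $\|M_\eps u(t)\|_1\le c\|u(t)\|_1$, so Lemma~\ref{lem:fix} applies to $\Phi_\eps$ with $\kappa$ independent of $\eps$.

By Lemma~\ref{lem:drug}, $f_\eps\to f_0$ uniformly, and $|f_\eps|\le c(h+|p|)$ by (A7$'$). Hence $f_\eps\to f_0$ in $L^1(Q)$. Estimate \eqref{defect} with $u=0$ then bounds $\xi^\eps$, so $p^\eps\to p$ in $\CT(L^1)$. It follows that $b_\eps\to b$ and $\theta_\eps\to\V'[w_p]$ in $\CT(C_b^1)$, and that $\mu_\eps\to\partial_2S(d,p)$ boundedly and in measure. By \eqref{basic} and dominated convergence, $M_\eps\xi\to M\xi$ in $L^1(Q)$. Lemma~\ref{lem:lin} now gives $\Phi_\eps\xi\to R_b(M\xi+f_0)=\xi$. Finally, \eqref{defect} with $u=\xi$ yields
\[
\|\xi-\xi^\eps\|_{\CT(L^1)}\le c\,\|\xi-\Phi_\eps\xi\|_{\CT(L^1)}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Necessary Conditions}

The adjoint system is
\begin{equation}\label{adjoint}
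\begin{cases}
\displaystyle-\partial_tq-\V[w_p]\cdot\nabla q-\mathbf 1_\Omega(x)\int_{\R^N}K(y,x)\bigl(p\V'[w_p]\cdot\nabla q\bigr)(t,y)\,dy-\partial_2S(d,p)\,q=\alpha, &(a)\\[8pt]
-\partial_tr-\dv(D\nabla r)-\partial_2\Gamma(I,d)\,r=-\partial_1C(d,p)\,q, &(b)\\[4pt]
q(T)=\gamma,\qquad r(T)=0 .
\end{cases}
\end{equation}
As in \cite{BEM}, $q$ is sought among bounded functions, so $(a)$ and its final condition are understood weakly. Multiplying by a test function and integrating by parts gives the definition
\begin{equation}\label{weak}
\int_Qq\,(\TT_b\varphi-M\varphi)=\ell(\varphi)\qquad\text{for all }\varphi\in C_c^1([0,T]\times\R^N)\text{ with }\varphi(0)=0 .
\end{equation}

\begin{rem}
The system printed in \cite{BEM} has the opposite signs in front of $\partial_2S$ and $\partial_2\Gamma$, and it has $\partial_2C$ in place of $\partial_1C$. Its nonlocal term has $\int_\Omega$ in place of $\mathbf 1_\Omega(x)\int_{\R^N}$.
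\end{rem}

\begin{lemma}[The Adjoint State]\label{lem:adj}
System \eqref{adjoint} has a unique solution $(q,r)\in L^\infty(Q)\times\CT(H^1)$. Moreover $r\in\CT(L^1)$, and
\begin{equation}\label{riesz}
\int_Qqf=\ell(\Lambda f)\qquad\text{for all }f\in L^1(Q).
\end{equation}
\end{lemma}

\begin{proof}
The functional $\ell\circ\Lambda$ is bounded on $L^1(Q)$, so \eqref{riesz} defines a unique $q\in L^\infty(Q)$. For a test function $\varphi$ as in \eqref{weak}, we have $\Lambda(\TT_b\varphi-M\varphi)=\varphi$. Hence \eqref{weak} holds.

Conversely, let $q\in L^\infty(Q)$ satisfy \eqref{weak}. Taking $\varphi=R_b\psi$ gives $\int_Qq(\psi-MR_b\psi)=\ell(R_b\psi)$ for $\psi\in C_c^1$, and by density for all $\psi\in L^1(Q)$. For $\psi=M\Lambda f+f$ we have $R_b\psi=\Lambda f$ by \eqref{Lambda}, and the identity becomes \eqref{riesz}. So $q$ is unique.

By (A7$'$), the function $\partial_1C(d,p)q$ is bounded in $L^1\cap L^2$, uniformly in $t$. For $r\in\CT(H^1)$, equation $(b)$ with $r(T)=0$ is therefore equivalent to
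\begin{equation}\label{rmild}
r=\PP^*\bigl(\partial_2\Gamma(I,d)\,r-\partial_1C(d,p)\,q\bigr).
\end{equation}
After reversing time, Lemma~\ref{lem:fix} gives a solution in $\CT(L^1\cap L^2)$, which is unique in $\CT(L^2)$. Its source lies in $L^2(Q)$, so $r\in\CT(H^1)$.
\end{proof}

\begin{theorem}[Necessary Optimality Conditions]\label{thm:main}
Let the assumptions of Section~\ref{sec2} hold. Let $I^*\in U_{ad}$ be an optimal control with state $(p^*,d^*)$. Then the corresponding adjoint system \eqref{adjoint} has a unique solution $(q,r)\in L^\infty(Q)\times\CT(H^1\cap L^1)$, and
\begin{equation}\label{VI}
\int_0^T\Bigl(2\beta I^*(t)+\int_{\R^N}\partial_1\Gamma(I^*,d^*)\,r(t,x)\,dx\Bigr)\bigl(v(t)-I^*(t)\bigr)\,dt\ge0
\qquad\text{for all }v\in U_{ad}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:diff} and~\ref{lem:adj} with $I=I^*$ and $k=v-I^*$. By optimality and \eqref{riesz},
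\[
0\le\lim_{\eps\downarrow0}\frac{J(I^*+\eps k)-J(I^*)}{\eps}
=2\beta\int_0^TI^*k\,dt+\ell(\Lambda f_0)
=2\beta\int_0^TI^*k\,dt-\int_Q\partial_1C\,q\,\eta .
\]
By \eqref{heatdual}, \eqref{eta} and \eqref{rmild},
\[
\int_Q(\partial_2\Gamma\,r-\partial_1C\,q)\,\eta=\int_Qr\,(\partial_1\Gamma\,k+\partial_2\Gamma\,\eta).
\]
The terms containing $\partial_2\Gamma$ cancel. Thus $-\int_Q\partial_1C\,q\,\eta=\int_Q\partial_1\Gamma\,r\,k$, which gives \eqref{VI}.
\end{proof}

\begin{cor}[Characterization of Optimal Controls]
Under the hypotheses of Theorem~\ref{thm:main}, for almost every $t$,
\[
I^*(t)=\max\Bigl\{0,\min\Bigl\{M_{tol},-\frac1{2\beta}\int_{\R^N}\partial_1\Gamma(I^*,d^*)\,r(t,x)\,dx\Bigr\}\Bigr\}.
\]
\end{cor}

\begin{proof}
Inequality \eqref{VI} says that $I^*$ is the projection in $L^2(0,T)$ of the bounded function $-\frac1{2\beta}\int\partial_1\Gamma\,r\,dx$ onto $U_{ad}$. This projection is pointwise truncation.
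\end{proof}

\section{Two Examples}\label{sec5}

This section is not used in the proof. It explains the two differences between Theorem~\ref{thm:main} and the statement in \cite{BEM}. In both examples $N=1$, $\Omega=\R$, $D=1$, $K=0$, $\V=0$ and $p_0=e^{-x^2}$. We will also have $|\Gamma(I,z)|\le\kappa|z|$ and $|d_0|\le(1+x^2)^{-1}$. Iterating \eqref{mild} then gives
\begin{equation}\label{decay}
|d(t,x)|\le e^{\kappa t}P_t|d_0|(x)\le\frac{c}{1+x^2}
\end{equation}
for every control, so (A4) holds.

\subsection{The Adjoint System Must Be Corrected}
Take
\[
F(p)=C(d,p)=1-\cos p,\qquad \Gamma(I,d)=\sin I\,\sin d,\qquad d_0=e^{-x^2}.
\]
Then $S=0$ and $\partial_1C=0$, so (A1)--(A12) of \cite{BEM} and (A7$'$) all hold. Every control gives $p(t)=p_0$. Hence $I^*=0$ is optimal, and $d^*=P_td_0$ takes values in $(0,1]$. The system printed in \cite{BEM} gives
\[
q=\gamma+\alpha(T-t),\qquad r=-\PP^*(q\sin p_0)<0\quad\text{for }t<T .
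\]
Since $\partial_1\Gamma(0,d^*)=\sin d^*>0$, inequality \eqref{VI} fails for this $r$ and $v\equiv M_{tol}$. The corrected system \eqref{adjoint} gives $r=0$.

\subsection{The Bound on the Death Rate Cannot Be Omitted}
Let $\chi\in C_c^\infty(\R)$ equal one on $[0,1]$, and take
\[
F=0,\qquad C(d,p)=-\sin d,\qquad \Gamma(I,d)=\frac{I\,d\,\chi(I^2+d^2)}{(I^2+d^2)^{1/4}},\qquad d_0=\frac{x}{(1+x^2)^{3/2}},
\]
with $\Gamma(0,0)=0$. Near the origin $\Gamma$ is homogeneous of degree $3/2$, so $\Gamma\in C_b^1(\R^2)$. By \eqref{decay}, assumptions (A1)--(A12) of \cite{BEM} all hold.

For every control, $d$ is odd in $x$ by uniqueness, so $p(t)=p_0+\int_0^t\sin d\,ds$ has constant mass. Again $I^*=0$ is optimal. We have $d^*=P_td_0$, so $|d^*|\le1$ and $x^2d^*(t,x)\to\pm1$ as $x\to\pm\infty$. The bounded solution of \eqref{adjoint} is
\[
q=\gamma+\alpha(T-t),\qquad r=\PP^*(q\cos d^*)\ge\gamma\,(T-t)\cos1 .
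\]
Solutions of the heat equation are unique in $L^2+L^\infty$, so there is no solution with $r\in\CT(H^1)$. Moreover $\partial_1\Gamma(0,d^*)=\operatorname{sgn}(d^*)\,|d^*|^{1/2}\sim1/x$ at infinity. For every $t<T$, the inner integral in \eqref{VI} is therefore of the form $\infty-\infty$.

\section*{Conclusion}

With the corrected adjoint system and the bound (A7$'$), the optimality conditions of \cite{BEM} follow from the heat semigroup, the formula of characteristics and one contraction lemma. The proof needs only one integrable derivative of the reference density, because the difference of two densities is transported by the perturbed velocity. No spatial derivative of the adjoint density has to be estimated.

\begin{thebibliography}{99}

\bibitem{APS} N.~J. Armstrong, K.~J. Painter, and J.~A. Sherratt. A continuum approach to modelling cell--cell adhesion. \emph{J. Theoret. Biol.}, 243:98--113, 2006.

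\bibitem{Bie} A.~Bielecki. Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. \emph{Bull. Acad. Polon. Sci. Cl. III}, 4:261--264, 1956.

\bibitem{BEM} A.~Bouhamidi, I.~El Harraki, and Y.~Melouani. Optimal control of medical drug in a nonlocal model of solid tumor growth. arXiv:2503.09208, 2025.

\bibitem{CHM} R.~M. Colombo, M.~Herty, and M.~Mercier. Control of the continuity equation with a non local flow. \emph{ESAIM Control Optim. Calc. Var.}, 17:353--379, 2011. arXiv:0902.2623.

\bibitem{Dav} E.~B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem{GKLW} M.~Gr\"oschel, A.~Keimer, G.~Leugering, and Z.~Wang. Regularity theory and adjoint-based optimality conditions for a nonlinear transport equation with nonlocal velocity. \emph{SIAM J. Control Optim.}, 52:2141--2163, 2014.

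\bibitem{Har} P.~Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{KP} A.~Keimer and L.~Pflug. Existence, uniqueness and regularity results on nonlocal balance laws. \emph{J. Differential Equations}, 263:4023--4069, 2017.

\bibitem{KPS} A.~Keimer, L.~Pflug, and M.~Spinola. Existence, uniqueness and regularity of multi-dimensional nonlocal balance laws with damping. \emph{J. Math. Anal. Appl.}, 466:18--55, 2018.

\bibitem{LR} P.~D. Lax and R.~D. Richtmyer. Survey of the stability of linear finite difference equations. \emph{Comm. Pure Appl. Math.}, 9:267--293, 1956.

\bibitem{LM} J.-L. Lions and E.~Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications}, volumes I and II. Springer, 1972.

\bibitem{PS} N.~Pogodaev and M.~Staritsyn. Optimal control of nonlocal balance equations. arXiv:2501.17674, 2025.

\bibitem{Swan} G.~W. Swan. Role of optimal control theory in cancer chemotherapy. \emph{Math. Biosci.}, 101:237--284, 1990.

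\end{thebibliography}

\end{document}
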